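# A Dimension-Free Lower Bound on the Worst-Case Gradient Conditioning of FastRNN

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the gradient conditioning guarantee for FastRNN can be improved. That guarantee bounds the condition number of the $T$-step Jacobian by $\exp(O(aT\|U\|))$ for small $a\|U\|$, where $U$ is the recurrent matrix and $a=\alpha/\beta$ is the ratio of the two residual weights. We prove a converse for every $U$ with at least two hidden units. When the activation slopes range over $[0,1]$, the worst-case condition number is at least $\exp(cT\min\{1,a\nu(U)\})$. Here $\nu(U)$ is the spectral norm of $U$ after optimal diagonal rescaling, and $c>0$ is an absolute constant that the proof does not make explicit. For $a\nu(U)\le 1/2$, this growth rate is optimal up to a constant factor. Actual input sequences attain the rate when the input matrix has full row rank and $a\nu(U)$ is small. In the same worst-case setting, every undamped or weakly damped antisymmetric RNN has exponentially exploding gradients.

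## 1 Introduction

**Objective**: This paper asks whether a well-chosen recurrent matrix can keep FastRNN's gradients well conditioned when the residual weight is much larger than $1/T$. It shows that, in the worst case over activation slopes, no fixed nonzero matrix on two or more units can do so.

**The $1/T$ rule**: Kusupati et al. [1] stabilize an RNN by mixing the candidate state, with weight $\alpha$, into the previous state, with weight $\beta$. Their inequality (5) bounds the condition number of the Jacobian product and leads to the choice $\alpha=O(1/(T\|U\|))$. This choice is costly, since each input then moves a bounded-activation unit by only $O(1/T)$. The inequality multiplies one-step bounds and ignores all structure in $U$, so one might expect it to be loose.

**Structured matrices**: Antisymmetric matrices are the natural candidates for an improvement. If $U^\top=-U$ and the slopes are frozen, every eigenvalue of the normalized one-step Jacobian has modulus $1+O(a^2\|U\|^2)$. This suggests that $a\approx T^{-1/2}$ might be safe. Varying the slopes defeats this reasoning in two dimensions. However, instabilities confined to a few units see only individual entries of $U$, and in a network of width $d$ these can all be as small as $\|U\|/d$. Such examples leave open whether wide networks do much better.

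**Contributions**: This paper makes three contributions.

1. It determines the worst-case growth rate of the condition number up to an absolute constant, for every $U$ with $d\ge2$ and $a\nu(U)\le1/2$. The exponent in [1] can be improved by replacing $\|U\|$ with $\nu(U)$, and after that by at most a constant factor.
2. It shows that the worst-case gradient norm of every antisymmetric RNN grows exponentially unless the damping exceeds a fixed fraction of the recurrent norm.
3. It realizes the conditioning bound with actual inputs when the input matrix has full row rank and $a\nu(U)$ is small. A weaker, network-dependent bound needs only one generic input channel.

These are worst-case results about Jacobians. They are not lower bounds on SGD iterations or on generalization error.

## 2 Related Work

**Residual connections**: Upper bounds for residual weights of order $1/T$ were proved in [1] and, for orthogonal skip connections, by Ceni [2]. With independent random weights in each layer, the larger scale $T^{-1/2}$ is stable at initialization [3]. The present paper treats a single shared matrix, which may be arbitrary.

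**Antisymmetric networks**: Haber and Ruthotto [4] and Chang et al. [5] proposed antisymmetric weights on the basis of frozen-slope eigenvalues. The closest earlier negative result is due to Galimberti et al. [6], who gave a two-dimensional example with exploding gradients. Theorem 3.2 covers every antisymmetric matrix, at a rate independent of width. We know of no earlier dimension-free converse to the conditioning bound of [1].

**Diagonal scaling**: The condition $\nu(U)<1$ implies the echo state property [7]. For products without a residual connection, Grothendieck's inequality shows that $\nu$ is accurate up to a constant. This is essentially classical [8, 9] and is reproved as Lemma A.2. A constant loss per step is useless for FastRNN, whose growth per step is $1+O(a)$. Related gaps between diagonal scaling and static perturbations are unbounded in the dimension [10, 11].

**Techniques**: The proofs use the norms of Rota and Strang [12] and complex interpolation [13, 14]. Obtaining analyticity of a semigroup by interpolation goes back to Stein. The use of ultraproducts to obtain exact eigenvectors is borrowed from the spectral theory of positive operators [15].

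## 3 Lower Bounds for FastRNN

**Notation**: $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa(M)=\|M\|\|M^{-1}\|$, with $\kappa=\infty$ for singular $M$. The diagonal matrices with entries in $[0,1]$ form the set $\mathcal D$, and those with entries in $\{0,1\}$ form $\mathcal P$. The joint spectral radius (JSR) of a bounded set of matrices is $\lim_n\sup\|B_n\cdots B_1\|^{1/n}$, with factors drawn from the set.

### 3.1 The worst-case condition number

FastRNN has $d$ hidden units, weights $\alpha,\beta>0$, and the update
$$h_t=\alpha\,\sigma(Wx_t+Uh_{t-1}+b)+\beta h_{t-1},\qquad h_0=0 .$$
Let $a=\alpha/\beta$ and let $D_t$ be the diagonal matrix of slopes of $\sigma$ at step $t$. Then $\partial h_T/\partial h_0=\beta^TM$, where
$$M=J_{D_T}\cdots J_{D_1},\qquad J_D=I+aDU .$$
Define
$$K_T=\sup_{D_1,\dots,D_T\in\mathcal D}\kappa(M),\qquad \Lambda=\lim_{T\to\infty}\frac{\log K_T}{T},\qquad \nu(U)=\inf_{\Delta}\|\Delta U\Delta^{-1}\|,$$
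where $\Delta$ ranges over positive diagonal matrices. Since $K_T$ is submultiplicative, Fekete's lemma gives
$$K_T\ge e^{\Lambda T}\quad\text{for every }T. \tag{1}$$
The rate $\Lambda$ is nondecreasing in $a$ and is unchanged by diagonal similarities of $U$.

The quantity $\nu(U)$ lies between the spectral radius of $U$ and $\|U\|$, so it equals $\|U\|$ for normal matrices. It vanishes exactly when the directed graph of nonzero entries of $U$ has no cycle or self-loop.

### 3.2 Analysis

**Theorem 3.1 (Conditioning Bound).** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $U\in\mathbb R^{d\times d}$, $a>0$ and $T\ge1$,*
$$K_T\ \ge\ \exp\big(cT\min\{1,\,a\nu(U)\}\big).$$
*If $a\nu(U)\le1/2$, then $c\,a\nu(U)\le\Lambda\le3\,a\nu(U)$.*

The constant does not deteriorate as $d\to\infty$ or as $a\to0$. For the antisymmetric RNN of [5], which has $\beta=1$, the gradient norm itself grows.

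**Theorem 3.2 (Explosion Bound).** *There is an absolute constant $c>0$ with the following property. Let $S\neq0$ be real and antisymmetric, let $0\le\gamma\le c\|S\|$, and let $U=S-\gamma I$. Then, for all $a>0$ and $T\ge1$,*
$$\sup_{D_1,\dots,D_T\in\mathcal D}\|M\|\ \ge\ \exp\big(cT\min\{1,\,a\|S\|\}\big).$$

Theorem 3.1 is proved by contradiction. If $\Lambda$ were much smaller than $a\nu(U)$, products of the matrices $e^{zDU}$ would grow slowly for real $z$ of either sign. They might still grow quickly for imaginary $z$, which corresponds to oscillation.

The main step, Proposition B.1, excludes such oscillation. It modulates the slope of each unit according to that unit's own phase. This amplifies the oscillation and leaves an error at a frequency too high for the network to sustain. Growth is therefore slow in all complex directions, and a Taylor coefficient estimate shows that $\nu(U)$ is small. The proofs are in Appendices A–C.

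### 3.3 Realization by inputs

If $\sigma=\tanh$ and $W$ has rank $d$, the inputs can set the pre-activations arbitrarily. The suprema in both theorems then equal the suprema over input sequences. For the condition number, bounded pre-activations suffice.

**Corollary 3.3.** *There are absolute constants $c_1,B>0$ with the following property. Let $\sigma$ be tanh, sigmoid or ReLU, let $d\ge2$, let $W$ have rank $d$, and let $a\nu(U)\le c_1$. For every $T$, some input sequence keeps all pre-activations in $[-B,B]$ and gives $\kappa(M)\ge\exp(c_1aT\nu(U))$.*

One input channel already makes the condition number unbounded when $\alpha\to0$ and $\alpha T\to\infty$.

**Corollary 3.4.** *Let $\sigma=\tanh$, $\beta=1-\alpha$, $d\ge2$ and $\nu(U)>0$. Suppose that some column of $W$ has nonzero entries with distinct absolute values. Then there is $c'=c'(U,W,b)>0$ such that, for every $\tau>0$, all sufficiently small $\alpha$ and all $T\ge\tau/\alpha$, some real input sequence on that channel gives $\kappa(M)\ge e^{c'\tau}$.*

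Corollary 3.4 places no bound on the input magnitudes. Both corollaries are proved in Appendix D.

## 4 Examples

**Orthogonal matrices**: Here $\nu(U)=\|U\|=1$, so $\log K_T=\Theta(aT)$ for $a\le1/2$, uniformly in $d\ge2$, $U$ and $T$. A unitary constraint does not improve the order of the bound in [1].

**Two-unit resonance**: Let $U=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $a=3/m$. Each $J_D$ has two eigenvalues of equal modulus. Now activate only the first unit for $m$ steps, and then only the second for $m$ steps. The product has determinant $1$ and trace $-7$, so $n$ repetitions have condition number above $46^n$.

**Vanishing without explosion**: Let $U=\Pi-I$, where $\Pi$ is a cyclic permutation matrix, and let $a\le1$. Every $J_D$ is stochastic, so $\|M\|\le\sqrt d$. Theorem 3.1 therefore fails with the norm in place of the condition number.

**Acyclic matrices**: If $\nu(U)=0$, any product of $d$ matrices $D_tU$ vanishes, so $K_T$ is at most polynomial in $aT$. If row $u_i^\top$ of $U$ is nonzero, activating only unit $i$ gives $M^{\pm1}=I\pm aTe_iu_i^\top$ and $K_T\ge(aT\|u_i\|)^2$. With Theorem 3.1, this shows that bounded $K_T$ forces $a=O(1/T)$ for every fixed $U\ne0$ with $d\ge2$.

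**Large steps with ReLU**: If $aU=-2I$, every $J_P$ with $P\in\mathcal P$ is orthogonal. Corollary 3.3 therefore needs some restriction on $a\nu(U)$.

## 5 Conclusions

This paper showed that the worst-case condition number of FastRNN grows at rate $\Theta(a\nu(U))$ whenever $d\ge2$ and $a\nu(U)\le1/2$. Orthogonality, antisymmetry, sparsity and low rank affect this rate only through $\nu(U)$, up to an absolute constant. A better guarantee must therefore restrict the slope sequences or change the architecture. Finding an explicit value of $c$ remains open.

## A Preliminaries

An operator $B$ has *rate $m$* in a given norm if $e^{tB}$ has norm at most $e^{mt}$ for all $t\ge0$. In that case $(s-B)^{-1}$ exists for $\operatorname{Re}s>m$ and has norm at most $1/(\operatorname{Re}s-m)$. If a continuous family $B(t)$ has rate $m$, the propagator of $\dot y=B(t)y$ has norm at most $e^{mt}$.

Let $|\cdot|_0$ be a norm on $\mathbb C^n$ that is invariant under conjugation, and let $|\cdot|_1$ be the Euclidean norm. For $0<w<1$, let $|\cdot|_w$ be the complex interpolation norm between them. It is also invariant under conjugation. The same symbols denote the induced operator norms. We use two standard facts [13, Chapter 4; 14].

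* **(I1)** For each matrix $B$, the function $w\mapsto\log|B|_w$ is convex on $[0,1]$.
* **(I2)** If $B(z)$ is bounded and analytic on $0\le\operatorname{Re}z\le1$, then $|B(w)|_w\le\sup_t|B(it)|_0^{1-w}\,\sup_t|B(1+it)|_1^{w}$.

**Lemma A.1.** *Let $\|A\|\le1$ and $0<w\le1$. Let $\mathcal E$ be either the real diagonal matrices or the real multiples of $I$. Suppose that $DA$ has rate $\lambda\|D\|$ in $|\cdot|_0$ for every nonnegative $D\in\mathcal E$, where $\lambda\ge0$. Then:*

1. *For $F,G\in\mathcal E$, the matrix $(F+iG)^2A$ has rate $(w+\lambda)(\|F\|+2\|G\|/w)^2$ in $|\cdot|_w$.*
2. *If $\lambda\le w$, then $|ZA|_w\le50\|Z\|/w$ for every $Z\in\mathcal E+i\mathcal E$.*

*Proof.* The function $f(z)=\tan(\pi z/4)$ has modulus at most $1$ on the strip, is imaginary on the imaginary axis, and satisfies $f(w)\ge w/2$. Put $Z(z)=(F+iGf(z)/f(w))^2$. Its norm is at most $(\|F\|+2\|G\|/w)^2$, and on the imaginary axis it is a nonnegative element of $\mathcal E$. Applying (I2) to $e^{tZ(z)A}$ proves part 1.

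For part 2, assume $\|Z\|=w/18$. Write $e^{i\theta}Z=(F+iG)^2$ with $\|F\|,\|G\|\le\|Z\|^{1/2}$. Part 1 gives $|\exp(e^{i\theta}ZA)|_w\le e$ for all $\theta$. Cauchy's estimate gives $|ZA|_w\le e$, and $18e<50$. ∎

**Lemma A.2.** *If $\hat\rho$ is the JSR of $\{PU:P\in\mathcal P\}$, then $\nu(U)\le4\hat\rho$.*

*Proof.* Every diagonal sign matrix is a difference of two elements of $\mathcal P$. For $r>2\hat\rho$, the formula
$$N(y)=\sup r^{-n}\|S_nU\cdots S_1US_0y\|$$
therefore defines a finite norm, where $n\ge0$ and the $S_k$ are diagonal sign matrices. This norm is invariant under sign changes, and $N(Uy)\le rN(y)$.

Let $0<s<\nu(U)$. Consider the compact convex set of diagonals of $UZU^\top-s^2Z$, where $Z\succeq0$ and $\operatorname{tr}Z=1$. If it missed the nonnegative orthant, separation would give a positive diagonal $\Delta$ with $U^\top\Delta^2U\prec s^2\Delta^2$. That contradicts $s<\nu(U)$. Writing $Z$ as a Gram matrix, we obtain vectors $v_k$, not all zero, with $\|\sum_kU_{ik}v_k\|\ge s\|v_i\|$ for all $i$.

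Put $g_i=\|v_i\|$. Choose a nonnegative $\phi$ of dual norm one with $\phi^\top g=N(g)$. Grothendieck's inequality [9] states that replacing products of signs in a real bilinear form by inner products of unit vectors raises its maximum by a factor of at most $K_G<2$. Hence
$$sN(g)\le\sum_i\phi_i\Big\|\sum_kU_{ik}v_k\Big\|\le2\max_{\epsilon,\epsilon'\in\{\pm1\}^d}\sum_{i,k}\epsilon_i\phi_iU_{ik}g_k\epsilon'_k\le2rN(g).$$
Let $s\uparrow\nu(U)$ and $r\downarrow2\hat\rho$. ∎

## B Stability Under Switching Excludes Oscillation

Consider real square matrices $A_j$ of arbitrary sizes, with $\|A_j\|\le1$. Call the sequence *admissible* if there are conjugation-invariant norms $|\cdot|_0$ and nonnegative numbers $\lambda_j\to0$ such that $DA_j$ has rate $\lambda_j$ for every $D\in\mathcal D$.

Fix a free ultrafilter, and take all limits in $j$ along it. For $0<w\le1$, let $X_w$ be the Banach space of bounded sequences $(y_j)$, modulo null sequences, with norm $\lim_j|y_j|_w$. A bounded sequence of matrices acts on $X_w$, and its norm is the limit of their norms. Conjugation is an isometry, so taking real or imaginary parts does not increase norms.

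By Lemma A.1, $A=(A_j)$ is bounded on $X_w$. So is $EA$, for every bounded sequence $E$ of complex diagonal matrices. Exponentials and propagators can be computed separately for each $j$, because their series converge uniformly in $j$.

Let $\Sigma_w$ be the spectrum of $A$ on $X_w$. It is symmetric about the real axis. Each boundary point $s$ is an approximate eigenvalue. It is then an eigenvalue, as one sees by choosing unit vectors $y_j$ that minimize $|(A_j-s)y_j|_w$.

Lemma A.1 has three consequences on $X_w$.

* **(B1)** If $x+i\Omega\in\Sigma_w$, then $x\le w$, and $x/w+2R|\Omega|\le10R^2$ for $1\le R\le1/w$.
* **(B2)** If $H\ge0$, $x\ge-Hw$ and $|\Omega|\ge H+6$, then $|(x+i\Omega-A)^{-1}|_w\le1/w$.
* **(B3)** If $E$ is complex diagonal and $\|E\|\le w$, then $(I+E)A$ has rate $16w$.

To check these, note that $A$ has rate $w$ and $(1\pm iRw)^2A$ has rate $9R^2w$. Spectral points thus satisfy $(1-R^2w^2)x+2Rw|\Omega|\le9R^2w$, which gives (B1). For (B2), take $R=1$. For one choice of sign, $\operatorname{Re}[(1\pm iw)^2(x+i\Omega)]\ge12w$, so the resolvent has norm at most $2/(3w)$. For (B3), the principal square root $F+iG$ of $I+E$ has $\|F\|\le2$ and $\|G\|\le w$.

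**Proposition B.1.** *Let $(A_j)$ be admissible and let $R\ge1$. For all sufficiently small $w$, no $s\in\Sigma_w$ has both $\operatorname{Re}s\ge-Rw$ and $|\operatorname{Im}s|\ge1/R$.*

*Proof.* Let $\Gamma$ be the set of finite limit points of $(\operatorname{Re}s/w,\operatorname{Im}s)$, for $s\in\Sigma_w$ and $w\to0$. It is closed and, by (B1), lies in $\{(\xi,\Omega):\xi+2|\Omega|\le10\}$. If the proposition fails, then $\Gamma$ meets $\{\Omega\ge1/R\}$.

**Step 1: the least damped oscillation.** Choose $(\xi_*,\omega)\in\Gamma$ with $\omega\ge1/R$ and with $\xi_*$ maximal. Along some sequence $w\to0$ there are points $s=x+i\omega'\in\Sigma_w$ with
$$x/w\to\xi_*,\qquad\omega'\to\omega .$$
Replace each by the rightmost spectral point on its horizontal line. Maximality preserves the limits, and each $s$ is now an eigenvalue. Below, "small $w$" refers to this sequence.

Set $H=|\xi_*|+1$ and $\mu=\pi\xi_*/\omega$. Choose an odd $n$ such that $k=2n+1$ satisfies $k\omega>H+6$. Set
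$$C_*=2(17+H)(18+H),\qquad\ell=C_*+1 .$$
Finally, fix $0<\eta<1/4$ with $(1+\eta)e^{2\eta\ell}\le2$. None of the preceding constants depends on $\eta$.

**Step 2: a filter for odd multiples of $\omega$.** Let $\Phi=e^{\pi A/\omega}$. We claim that, for some $w_0$, the spectrum of $-(I+\Phi)$ on $X_{w_0}$ lies in $\{\operatorname{Re}z<(\mu+\eta)w_0\}$.

Otherwise, spectral mapping gives, for every $w_0$, a point $x_0+i\Omega_0\in\Sigma_{w_0}$ with
$$-e^{\pi x_0/\omega}\cos(\pi\Omega_0/\omega)\ge1+(\mu+\eta)w_0 .$$
As $w_0\to0$, this forces $\liminf x_0/w_0>\xi_*$. By (B1), $x_0\to0$ and $\Omega_0$ stays bounded. The cosine tends to $-1$, so every limit point of $\Omega_0$ is an odd multiple of $\omega$. By symmetry of $\Gamma$, this contradicts the maximality of $\xi_*$.

Fix such a $w_0$. The spectral radius formula and Grönwall's inequality give a constant $C_0$ such that
$$|e^{-t(I+\Psi)}|_{w_0}\le C_0e^{(\mu+\eta)w_0t}\qquad(t\ge0) \tag{2}$$
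for every operator $\Psi$ close enough to $\Phi$ on $X_{w_0}$.

**Step 3: modulation of the slopes.** Take a nonzero $y\in X_w$ with $Ay=sy$. Choose its phase to maximize $|\operatorname{Re}y|_w$, and scale it so that $u=\operatorname{Re}y$ has norm one. Then $|\operatorname{Im}y|_w\le1$ and $|y|_w\le2$.

Since $n$ is odd, telescoping shows that
$$\varphi(\theta)=2\sum_{m=1}^n(-1)^{m-1}\sin2m\theta\quad\text{satisfies}\quad\varphi(\theta)\cos\theta=\sin\theta+\sin k\theta .$$
Choose a representative $(y_j)$ of $y$, and let $\theta_l$ be the arguments of the coordinates of $A_jy_j$. Define diagonal matrices $E(t)=\operatorname{diag}(\varphi(\omega't+\theta_l))$ and $V=\operatorname{diag}(e^{i(k-1)\theta_l})$. Put $q=VAy$ and $s'=x+ik\omega'$. Applying the identity in each coordinate gives
$$E(t)Ae^{tA}u=\operatorname{Im}\big(e^{st}sy+e^{s't}q\big). \tag{3}$$

Let $\tau=\pi/\omega'$ and $\zeta=e^{\tau x}=1+(\mu+o(1))w$. Let $\Phi_\epsilon$ be the time-$\tau$ propagator of $(I+\epsilon E(t))A$, and put
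$$Y_\epsilon(t)=e^{-t(\zeta I+\Phi_\epsilon)} .$$
Since $\Phi_0y=-\zeta y$ and $\Phi_0$ is real, $Y_0(t)$ fixes $\operatorname{Re}y$ and $\operatorname{Im}y$.

Suppose that $\epsilon$ is real and $|\epsilon|\le w/(2n)$. Then $I+\epsilon E(t)$ has diagonal entries in $[0,2]$. Admissibility gives $\lim_j|\Phi_\epsilon|_0\le1$, and hence $\lim_j|e^{-t(I+\Phi_\epsilon)}|_0\le1$. On the fixed space $X_{w_0}$, Lemma A.1 shows that $\Phi_\epsilon\to\Phi$ as $w\to0$, uniformly in $\epsilon$. So (2) applies to $\Phi_\epsilon$. Interpolating between $0$ and $w_0$ by (I1) gives
$$|e^{-t(I+\Phi_\epsilon)}|_w\le C_0^{w/w_0}e^{(\mu+\eta)wt}.$$
For small $w$, therefore,
$$|Y_\epsilon(t)|_w\le(1+\eta)e^{2\eta wt}. \tag{4}$$

For complex $|\epsilon|\le w/(2n)$, (B3) gives $|\Phi_\epsilon|_w\le e^{16\tau w}$. With $L=\ell/w$ and $w$ small, it follows that
$$|Y_\epsilon(L)|_w\le\exp\big(L(e^{16\tau w}-\zeta)\big)\le C_1, \tag{5}$$
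where $C_1=\exp\big(\ell(1+\pi(16-\xi_*)/\omega)\big)$ does not depend on $\eta$.

**Step 4: the high-frequency error.** For small $w$, (B2) gives $|(s'-A)^{-1}|_w\le1/w$. We claim that
$$p=(s'-A)^{-1}q\quad\text{satisfies}\quad|p|_w\le C_*/w . \tag{6}$$

For $|z|\le w$, the propagator of $(I+ze^{i(k-1)\omega't}V)A$ has norm at most $e^{16wt}$, by (B3). Apply it to $y$ and differentiate at $z=0$. Cauchy's estimate gives
$$\Big|\int_0^te^{(t-r)A}e^{s'r}q\,dr\Big|_w\le\frac{2e^{16wt}}{w}.$$
Taking the Laplace transform at $s''=17w+ik\omega'$ yields
$$|(s''-A)^{-1}q|_w\le\frac{2|s''-s'|}{w^2}\le\frac{2(17+H)}{w}.$$
The resolvent identity $p=\big(I+(s''-s')(s'-A)^{-1}\big)(s''-A)^{-1}q$ now proves (6).

**Step 5: resonance.** Choose a functional $u^*$ of norm one with $u^*(u)=1$. Put $g(\epsilon)=u^*(Y_\epsilon(L)u)$, so that $g(0)=1$. Since $k$ is odd, $e^{\tau s}=e^{\tau s'}=-\zeta$. Duhamel's formula and (3) give
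$$\partial_\epsilon\Phi_\epsilon u\big|_{\epsilon=0}=\int_0^\tau e^{(\tau-t)A}E(t)Ae^{tA}u\,dt=-\tau\zeta\operatorname{Im}(sy)-(\zeta I+\Phi_0)\operatorname{Im}p .$$
Since $Y_0(t)u=u$, a second application gives
$$\begin{aligned}g'(0)&=-\int_0^Lu^*\big(Y_0(t)\,\partial_\epsilon\Phi_\epsilon u\big|_{\epsilon=0}\big)\,dt\\&=L\tau\zeta\,u^*(\operatorname{Im}(sy))+u^*\big((I-Y_0(L))\operatorname{Im}p\big).\end{aligned}$$
Here $\operatorname{Im}(sy)=\omega'u+x\operatorname{Im}y$, so the first term is $(\pi+o(1))\ell/w$. By (4) and (6), the second has modulus at most $3C_*/w$. Thus $\operatorname{Re}g'(0)\ge3/w$ for small $w$.

By (5), the analytic function $z\mapsto g(zw/(2n))$ is bounded by $C_1$ on the unit disc. Its Taylor expansion at $z=\sqrt\eta$, together with (4), gives
$$1+\frac{3\sqrt\eta}{2n}-2C_1\eta\ \le\ (1+\eta)e^{2\eta\ell}.$$
The constants $n$, $\ell$ and $C_1$ do not depend on $\eta$, so this fails for small $\eta$. ∎

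## C Proofs of the Theorems

**Norm growth**: Let $\Lambda^\pm$ be the logarithm of the JSR of $\{J_D^{\pm1}:D\in\mathcal D\}$. If $d\ge2$ and $a\nu(U)\le1/2$, then
$$\Lambda^\pm\le2\Lambda+2(a\nu(U))^2 . \tag{7}$$

To see this, take $D=e_ie_i^\top$. Then $J_D$ has both $1$ and $1+aU_{ii}$ as eigenvalues, so $|\log(1+aU_{ii})|\le\Lambda$. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, we get $a|U_{ii}|\le\Lambda+(a\nu)^2$. For any $D\in\mathcal D$, the eigenvalues of $aDU$ have modulus at most $a\nu$. Summing the same estimate over them gives
$$d^{-1}\big|\log|\det J_D|\big|\le\Lambda+2(a\nu)^2 .$$
Now (7) follows from $\|M^{\pm1}\|\le\kappa(M)|\det M|^{\pm1/d}$. The argument also holds with $\mathcal P$ in place of $\mathcal D$ throughout.

**From steps to flows**: For $r>e^{\Lambda^\pm}$, define $N_\pm(y)=\sup r^{-T}\|M^{\pm1}y\|$ on $\mathbb C^d$, where the supremum is over all products with $T\ge0$ factors. This norm is invariant under conjugation, and each $J_D^{\pm1}$ has norm at most $r$ in it. Expanding the exponential shows that
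$$(J_D^{\pm1}-I)/a\ \text{ has rate }\ (r-1)/a\ \text{ in }N_\pm . \tag{8}$$

**Proof of Theorem 3.1.** If $a\|U\|<1$, then $\kappa(J_D)\le(1+a\|U\|)/(1-a\|U\|)$. Optimizing over diagonal similarities proves the upper bound on $\Lambda$.

Suppose that the lower bound fails for every $c$. By (1), there are $U_j$ and $a_j$ with $\Lambda_j/\min\{1,a_j\nu(U_j)\}\to0$. Apply a diagonal similarity and move a scalar into $a_j$, so that $\|U_j\|\le1$ and $\nu(U_j)\ge1/2$. Replace $a_j$ by $\min\{a_j,\sqrt{\Lambda_j}+1/j\}$. By monotonicity, we now have $a_j\to0$ and $\Lambda_j=o(a_j)$.

For $z\in\mathbb C$, define
$$\chi_{j,n}(z)=\frac1n\max_{P_1,\dots,P_n\in\mathcal P}\log\big\|e^{zP_nU_j}\cdots e^{zP_1U_j}\big\|,\qquad\chi_j=\lim_n\chi_{j,n}.$$
The functions $\chi_{j,n}$ are continuous and subharmonic, and they decrease along powers of two. Hence $\chi_j$ is subharmonic. It satisfies $0\le\chi_j(z)\le|z|$ and $\chi_j(\bar z)=\chi_j(z)$.

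*The real axis.* By (7), we may take $r=\exp(2\Lambda_j+3a_j^2)$ in (8). Then $\lambda_j=(r-1)/a_j\to0$. Each $DU_j$ has rate $\lambda_j$ in $N_+$, so $\chi_j(t)\le\lambda_jt$ for $t\ge0$.

For negative arguments, put $B=(J_D^{-1}-I)/a_j$. For large $j$ we have $\|B\|\le2$, and $B$ has rate $\lambda_j$ in $N_-$. Interpolate between $N_-$ and the Euclidean norm at $w=\max\{\lambda_j,a_j^{1/3}\}$. By (I1), $B$ has rate $3w$. By the scalar case of Lemma A.1, $|B|_w\le100/w$. Since $-DU_j=B(I+a_jB)^{-1}$, the Neumann series gives
$$|DU_j+B|_w=O(a_j/w^2)=O(w).$$
Thus $-DU_j$ has rate $O(w)$, uniformly in $D$. We conclude that, for some $\lambda'_j\to0$,
$$\chi_j(t)\le\lambda'_j|t|\qquad(t\in\mathbb R). \tag{9}$$

*One complex ray.* Let $A_j=\bigoplus_{P\in\mathcal P}PU_j$, and let $|\cdot|_0$ be the maximum of $N_+$ over the blocks. This sequence is admissible. A map that moves one block to another position and zeroes the rest is a contraction in both endpoint norms, and hence in $|\cdot|_w$. Inserting such maps between copies of $e^{zA_j}$ produces every product in the definition of $\chi_{j,n}$. Therefore $\chi_j(z)\le\log|e^{zA_j}|_w$.

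Set $R=200$. Fix $w\le1/R$ small enough for Proposition B.1 with parameter $10R^2$, and put $z_0=1+iRw$. We claim that $\operatorname{Re}(z_0s)\le2w$ on $\Sigma_w$. Suppose instead that $s=w\xi+i\Omega\in\Sigma_w$ has $\xi-R\Omega>2$. Since $\xi\le1$, we get $|\Omega|>1/R$. By (B1), $R|\Omega|\le10R^2$, and so $\xi\ge-10R^2$. Proposition B.1 excludes such a point.

By the spectral radius formula, $|e^{t_0z_0A}|_w<e^{3wt_0}$ for some $t_0>0$. For all $j$ in some set of the ultrafilter, the same inequality holds for $A_j$, and $|A_j|_w\le50/w$. Restrict attention to these $j$. Then, with $C$ independent of $j$,
$$\chi_j(z)\le C+\tfrac3R\operatorname{Im}z\qquad(z=tz_0,\ t\ge0). \tag{10}$$

*The whole plane.* Put $\psi_j=\chi_j-\frac3R\operatorname{Im}z$. The ray through $z_0$ cuts the upper half-plane into two sectors, each with opening less than $\pi$. In each sector there is a real-linear function equal to $|z|$ on both edges. Since $\psi_j$ grows at most linearly, the Phragmén–Lindelöf principle with (9) and (10) gives
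$$\psi_j(z)\le C+C'\lambda'_j|z|\qquad(\operatorname{Im}z\ge0),$$
where $C'\ge1$ depends only on $z_0$.

Next apply the maximum principle on the upper half-disc of radius $\varrho$, using (9) on the diameter. This gives $\psi_j\le C'\lambda'_j\varrho+Cm_\varrho$, where $m_\varrho$ is the harmonic measure of the arc. As $\varrho\to\infty$, $m_\varrho$ tends to zero uniformly on bounded sets. Taking the limit in $j$ first and then in $\varrho$, we obtain
$$\lim_j\max_{|z|=32}\chi_j(z)\le\frac{96}{200}<\log2 . \tag{11}$$

*A Taylor coefficient.* Fix $j$ and $P_1,\dots,P_n\in\mathcal P$. Let $Q(t)=e^{t_nP_nU_j}\cdots e^{t_1P_1U_j}$, and let $Q_n$ be its homogeneous part of degree $n$ in $t$. The only monomial of degree $n$ that involves every variable is $t_1\cdots t_n$. Hence
$$P_nU_j\cdots P_1U_j=\sum_{t\in\{0,1\}^n}(-1)^{n-\sum_kt_k}\,Q_n(t).$$
For these $t$, each $t_kP_k$ lies in $\mathcal P$. Cauchy's estimate for $z\mapsto Q(zt)$ gives
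$$\|P_nU_j\cdots P_1U_j\|^{1/n}\le\frac2{32}\exp\Big(\max_{|z|=32}\chi_{j,n}(z)\Big).$$
Let $n\to\infty$ along powers of two. The maxima of decreasing continuous functions on a compact set converge to the maximum of the limit. By (11), the JSR of $\{PU_j:P\in\mathcal P\}$ is therefore below $1/8$ for some $j$. Lemma A.2 gives $\nu(U_j)<1/2$, a contradiction. ∎

**Proof of Theorem 3.2.** As in (1), $\sup\|M\|\ge e^{\Lambda^+T}$, and $\Lambda^+\ge0$ because $J_0=I$. If the theorem fails, there are $U_j=S_j-\gamma_jI$ and $a_j$ with
$$\|U_j\|=1,\qquad\gamma_j\to0,\qquad\Lambda_j^+/\min\{1,a_j\}\to0 .$$
By monotonicity we may assume $a_j\le1$. Taking $r=\exp(\Lambda_j^++a_j/j)$ in (8) shows that $(U_j)$ is admissible. But $U_j$ has the eigenvalue $-\gamma_j+i\|S_j\|$, which tends to $i$. Thus $i\in\Sigma_w$ for every $w$, contrary to Proposition B.1. ∎

## D Proofs of the Corollaries

Let $c\le1$ be the constant of Theorem 3.1. We first restrict the slopes in two ways. Inequality (1) remains valid for each restricted set, and we may assume $\nu=\nu(U)>0$.

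**Slopes bounded away from zero**: Put $\delta=(c/24)^2$, and let $\Lambda_\delta$ be the growth rate with slopes in $[\delta,1]$. We claim that
$$\Lambda_\delta\ge ca\nu/2\qquad\text{if }a\nu\le1/4 . \tag{12}$$
Rescale so that $\|U\|\le2\nu$. Given $D_t\in\mathcal D$, replace each $D_t$ by $D_t+z(I-D_t)$. Then $\log\kappa(M)$ is subharmonic on $|z|\le1$ and is at most $6aT\nu$ there. For $z\in[\delta,1]$, all slopes lie in $[\delta,1]$.

In the unit disc slit along $[\delta,1]$, the circle has harmonic measure $\frac4\pi\arctan\sqrt\delta\le2\sqrt\delta$ at the origin. Hence $\Lambda\le\Lambda_\delta+12\sqrt\delta\,a\nu$, which proves (12).

**Binary slopes**: Let $\Lambda_{\mathcal P}$ be the growth rate with slopes in $\{0,1\}$, and assume $a\nu\le c/8$. Varying one entry of $D$ over $[0,1]$ is a rank-one update under which $J_D$ stays invertible. By the Sherman–Morrison formula, $J_D^{-1}$ moves along the segment between its endpoint values, as does $J_D$.

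Thus $J_D^{\pm1}$ lies in the convex hull of $\{J_P^{\pm1}:P\in\mathcal P\}$, and restricting to $\mathcal P$ does not change $\Lambda^\pm$. By (7),
$$ca\nu\le\Lambda\le\Lambda^++\Lambda^-\le4\Lambda_{\mathcal P}+4(a\nu)^2 .$$
It follows that $\Lambda_{\mathcal P}\ge ca\nu/8$.

**Proof of Corollary 3.3.** Since $W$ has rank $d$, any sequence of pre-activations can be prescribed. For tanh, a fixed bounded interval supplies all slopes in $[\delta,1]$, so (12) and (1) apply. For the sigmoid, use the same argument with $a/4$ in place of $a$. For ReLU, the pre-activations $\pm1$ supply the binary slopes. ∎

**Proof of Corollary 3.4.** Let $v$ be the given column, and put $p_i=2|v_i|$ and $\bar p=\max_ip_i$. Since $h_t\in[-1,1]^d$, the offsets $o=Uh_t+b$ stay in a fixed compact set. For $x\ge0$, the slope $\sigma'(v_ix+o_i)$ is therefore within a fixed factor of $e^{-p_ix}$.

For a parameter $R>0$, set $x^{(k)}=2R(\bar p-p_k)$ and $g_i=e^{Rp_i^2-2Rp_i\bar p}$. Then
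$$e^{-p_ix^{(k)}}=g_i\,e^{Rp_k^2}\,e^{-R(p_i-p_k)^2}.$$
Consider the matrix with entries $\sigma'(v_ix^{(k)}+o_i)/(g_ie^{Rp_k^2})$. Its diagonal entries are bounded above and away from zero. Its other entries tend to zero as $R\to\infty$, uniformly in $o$. For a large fixed $R$, its inverse therefore maps $[\delta,1]^d$ into a bounded set of positive vectors.

Put $\Delta=\operatorname{diag}(g_i)$, and temporarily allow the input $+\infty$, which gives zero slopes. It follows that there is $\epsilon>0$ with the following property. For every offset and every diagonal $D$ with entries in $[\delta,1]$, the matrix $\epsilon\Delta D$ is a convex combination of the slope matrices produced by $x^{(1)},\dots,x^{(d)},+\infty$.

The matrix $\epsilon\Delta U$ has the same graph as $U$, so $c'=c\,\nu(\epsilon\Delta U)/4$ is positive. Let $T_0=\lceil\tau/\alpha\rceil$. For small $\alpha$, (12) and (1) give factors $\bar J_t=I+a\epsilon\Delta D_tU$, with the entries of $D_t$ in $[\delta,1]$, whose product $\bar M$ over $T_0$ steps has $\kappa(\bar M)\ge e^{2c'\tau}$.

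Choose each input at random, using the convex weights for the current offset. The actual factor $J_t$ then has conditional mean $\bar J_t$, and
$$M-\bar M=\sum_{t\le T_0}\bar J_{T_0}\cdots\bar J_{t+1}(J_t-\bar J_t)J_{t-1}\cdots J_1$$
is a sum of $O(1/\alpha)$ martingale differences of size $O(\alpha)$. Hence $\mathbb E\|M-\bar M\|_F^2=O(\alpha)$, while $\|\bar M^{\pm1}\|=O(1)$. The implied constants depend only on $\tau$, $U$, $W$ and $b$.

For small $\alpha$, some outcome therefore has $\kappa(M)>e^{c'\tau}$. Use the input $+\infty$ for the remaining $T-T_0$ steps, which leaves $M$ unchanged. Finally, replace each infinite input by a sufficiently large finite one. The strict inequality persists by continuity. ∎
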